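\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\JP}{J_{\mathrm{Poi}}}
\newcommand{\JB}{J_{\mathrm{Ber}}}

\title{Poisson relaxations and instance-wise approximation thresholds for $\ell_0$-regularized criteria with non-quadratic data terms}
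\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what a polynomial-time algorithm can guarantee for an $\ell_0$-regularized criterion when nothing is assumed on the columns that a good solution does not use. The data term is separable, convex, bounded from below and of at most exponential growth, and there is no ridge term. Given any instance, we consider all the larger instances whose matrix contains a covering of the given one, together with arbitrary other columns. We prove that, unless $\mathrm{NP}=\mathrm{RP}$, the infimum of the normalized values that can be guaranteed on this family in polynomial time is an explicit sup-inf of Poisson expectations. The result covers least squares, logistic regression and Poisson regression with signed matrices, as well as the Kullback-Leibler divergence. When the second derivative of the data term is the Laplace transform of a positive measure, the threshold is the infimum of a convex functional, the \emph{Poisson relaxation}, which is a weighted Lasso in the quadratic case. Minimizing it and rounding through an exact continuous relaxation then reaches all the thresholds at once. For smooth non-degenerate canonical generalized linear models, this condition is also necessary. In particular, matching the value of the Poisson relaxation is NP-hard for logistic regression.
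\end{abstract}

\noindent\textbf{Keywords:} $\ell_0$ regularization, exact relaxations, hardness of approximation, randomized rounding, infinite divisibility.

\section{Introduction}

Selecting a few columns of a matrix to explain a vector of observations is a basic task in statistics, machine learning and imaging. Its most direct formulation is NP-hard, so that methods designed for large problems give up on global optimality. It is natural to ask how much has to be given up, and how the answer depends on the noise model.

We study this question for the problem
\begin{equation}\label{eq:pb}
\inf_{\x\in\Cc^N} J_0(\x)\quad\text{with}\quad J_0(\x):=F_\y(\A\x)+\lambda_0\|\x\|_0,\qquad F_\y(\mathbf z):=\sum_{m=1}^M f(z_m;y_m).
\end{equation}
Here $\Cc$ is $\R$ or $\R_{\geq0}$, $\A\in\Cc^{M\times N}$, $\y\in\mathcal Y^M$, $\lambda_0>0$, and $\|\x\|_0$ is the number of non-zero entries of $\x$. The set $\Cc$ and the function $f$ are fixed. An \emph{instance} is a triple $\I=(\A,\y,\lambda_0)$ with rational entries. The following assumption is in force throughout.

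\begin{assump}\label{assump}
For each $y\in\mathcal Y$, the function $f(\cdot;y):\Cc\to\R$ is convex, continuous and bounded from below, and $f(z;y)\le c_ye^{c_y|z|}$ for some constant $c_y$.
\end{assump}

We call $f$ \emph{computable} if, for each $y$, the value $f(z;y)$ can be found to any fixed accuracy in time polynomial in $|z|$ and in the encoding length of $z$. The data terms of Table~\ref{tab} satisfy Assumption~\ref{assump} and are computable. The last column is explained in Section~\ref{sec:role}.

\begin{table}[ht]
\centering\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Data term} & $f(z;y)$ & $\Cc$ & $\mathcal Y$ & $\nu_y$\\ \hline
Least squares (LS) & $\frac12(z-y)^2$ & $\R$ & $\R$ & $\delta_0$\\ \hline
Poisson regression (PR) & $e^z-yz$ & $\R$ & $\R_{\ge0}$ & $\delta_1$\\ \hline
Kullback-Leibler (KL) & $z+b-y\log(z+b)$ & $\R_{\ge0}$ & $\R_{\ge0}$ & $y|s|e^{bs}\mathbf 1_{s<0}\,ds$\\ \hline
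Logistic regression (LR) & $\log(1+e^z)-yz$ & $\R$ & $\{0,1\}$ & none\\ \hline
\end{tabular}
\caption{Examples of data terms ($b>0$), with the positive measure $\nu_y$ such that $f''(z;y)=\int e^{sz}\nu_y(ds)$ when there is one.}\label{tab}
\end{table}

\paragraph{Related works}
Exact continuous relaxations keep the global minimizers of $J_0$ and remove some of its local minimizers. The CEL0 penalty~\cite{cel0} does so for least squares. Essafri, Calatroni and Soubies~\cite{brex} extended it to non-quadratic data terms with the $\ell_0$ Bregman relaxations (B-rex). They ask which relaxation should be preferred for a given data term, and they point out that removing more local minimizers is not known to lead an algorithm to a lower objective value. Later works give conditions for oracle recovery under restricted strong convexity~\cite{landscape} and a method to estimate the $\ell_0$-path~\cite{path}.

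Most guarantees on the objective value, such as~\cite{elenberg}, involve the restricted conditioning of the whole matrix. Guarantees that only involve the columns of a comparison point are available through Maurey's sampling argument for smooth data terms~\cite{pisier,ssz}, and for non-negative linear systems~\cite{bsz}. On the negative side, the NP-hardness of sparse approximation~\cite{natarajan} has been strengthened to inapproximability results for least squares~\cite{fkt} and for general losses~\cite{cyw}. More recently, the dependence on the restricted condition number was shown to be essentially optimal under an expansion hypothesis~\cite{lmw}. To our knowledge, the best possible polynomial-time guarantee for~\eqref{eq:pb} has not been determined as a function of the instance.

Our tools come from combinatorial optimization. The partition system in our reduction is a variant of the one of Feige~\cite{feige}. Poisson variables are known to give the approximation ratio of randomized rounding for convex costs~\cite{ms}, and the optimal ratio for concave coverage~\cite{bff} and congestion games~\cite{pg}. That a Poisson rounding can make an objective convex was observed in~\cite{dry,pg}. These works deal with binary variables and non-negative matrices, and they determine one worst-case ratio for a class of costs. The idea of turning a fixed finite instance into a hardness result is in the spirit of Raghavendra's theorem on constraint satisfaction~\cite{raghavendra}, although we only need the label cover problem.

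\paragraph{Contributions and outline}
We determine the polynomial-time threshold attached to every instance of~\eqref{eq:pb}, for every data term satisfying Assumption~\ref{assump}.

In Section~\ref{sec:hidden}, we define what it means for a large instance to \emph{hide} a given instance $\I$: some of its columns reproduce the rows of $\I$, each of them $R$ times, and its other columns are arbitrary. Its optimal value is then at most $R$ times that of $\I$.

In Section~\ref{sec:poisson}, we introduce the \emph{Poisson relaxation}
\begin{equation}\label{eq:JP}
\JP(\bu,\p):=\E\,F_\y\big(\A(\bu\odot\boldsymbol\zeta)\big)+\lambda_0\sum_{n=1}^Np_n,\qquad \zeta_n\sim\mathrm{Poi}(p_n)\ \text{independent},
\end{equation}
and its variants $J_\rho$, in which rows carrying the same observation are mixed according to a measure $\rho$. Our main result (Theorem~\ref{th:main}) concerns the number
\begin{equation}\label{eq:Theta}
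\Theta(\I):=\sup_\rho\ \inf_{\bu,\p}\ J_\rho(\bu,\p).
\end{equation}
For each $\varepsilon>0$, a polynomial-time algorithm depending on $\I$ and $\varepsilon$ reaches the expected value $R(\Theta(\I)+\varepsilon)$ on all the instances that hide $\I$. None reaches $R(\Theta(\I)-\varepsilon)$ unless $\mathrm{NP}=\mathrm{RP}$.

In Section~\ref{sec:role}, we identify the data terms for which mixing plays no role. If $f''$ is the Laplace transform of a positive measure, as for LS, PR and KL, then $\Theta(\I)=\inf\JP$ and this infimum is a convex program (Theorem~\ref{th:convex}). A single method, which does not know $\I$, is then optimal for all $\I$ at once. For smooth non-degenerate canonical generalized linear models, the identity $\Theta=\inf\JP$ holds for all instances only in this case (Theorem~\ref{th:converse}). It fails for LR.

Section~\ref{sec:examples} contains explicit examples. All our lower bounds are worst-case statements about the added columns. They do not restrict what can be done for a structured family of matrices, such as convolution operators.

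\paragraph{Notations}
\begin{itemize}[itemsep=0pt]
\item $[N]=\{1,\dots,N\}$, $\N=\{0,1,\dots\}$, and $\sharp S$ is the cardinality of $S$;
\item $a_{mn}$ and $\ba_n$ are the entries and the columns of $\A$, and $\e_n$ is the $n$th basis vector;
\item $\bu\odot\p$ and $\x/\p$ are the entrywise product and quotient;
\item $\mathrm{Poi}(p)$ is the Poisson law with mean $p\geq0$;
\item primed symbols, such as $J_0'$, $\JP'$, $M'$ and $a'_{ij}$, refer to a second instance $\I'$.
\end{itemize}

\section{On hidden instances}\label{sec:hidden}

\subsection{Definition}

Appending columns to a fixed instance does not make it hard, because all the supports of size $N$ can be enumerated. The size of the solution has to grow, which we achieve by covering the instance many times.

\begin{definition}[Hidden instance]\label{def:hide}
The instance $\I'=(\A',\y',\lambda_0')$ \emph{hides} $\I=(\A,\y,\lambda_0)$ if there are positive integers $R$ and $K$, an $R$-to-one map $\mu$ from $[M']$ onto $[M]$, and disjoint sets $S_1,\dots,S_N\subseteq[N']$ of cardinality $K$, such that:
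\begin{enumerate}[label=\roman*),itemsep=0pt]
\item $\lambda_0'=R\lambda_0/K$ and $y'_i=y_{\mu(i)}$ for all $i\in[M']$;
\item for all $i\in[M']$ and $n\in[N]$, at most one of the entries $(a'_{ij})_{j\in S_n}$ is non-zero, and their sum is $a_{\mu(i)n}$.
\end{enumerate}
\end{definition}

In other words, each row of $\I$ is repeated $R=M'/M$ times, each column is cut into $K$ pieces with disjoint supports, and arbitrary columns are added. For example, $\I$ hides itself, and a block-diagonal repetition of $\I$ with any further columns hides $\I$. The \emph{lift} of $\x\in\Cc^N$ is the vector $\x'$ equal to $x_n$ on $S_n$ and to $0$ elsewhere. It satisfies
\begin{equation}\label{eq:lift}
F_{\y'}(\A'\x')=R\,F_\y(\A\x),\qquad \lambda_0'\|\x'\|_0=R\,\lambda_0\|\x\|_0 .
\end{equation}
Hence $\inf J_0'\le R\inf J_0$.

\subsection{Attainable values and benchmarks}

\begin{definition}[Attainable value]
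A number $v$ is \emph{attainable} for $\I$ if some polynomial-time algorithm, possibly randomized, returns on every instance $\I'$ that hides $\I$ a point $\hat\x\in\Cc^{N'}$ with $\E J_0'(\hat\x)\le Rv$. The algorithm may depend on $\I$, but it is given neither $\mu$ nor the sets $S_n$.
\end{definition}

Attainable values constrain the guarantees that make no assumption on the matrix. Call \emph{benchmark} a real function $U$ of the instance such that $U(\I')\le R\,U(\I)$ whenever $\I'$ hides $\I$. By~\eqref{eq:lift}, for $c_1,c_2,c_3\geq0$ the function
\[
U(\I)=\inf_{\x\in\Cc^N}\big\{c_1F_\y(\A\x)+c_2\lambda_0\|\x\|_0\big\}+c_3F_\y(\mathbf 0)
\]
is a benchmark. This covers multiplicative, additive and bicriteria guarantees. One may also add inside the braces any non-negative remainder $\sum_m r_m$ in which $r_m$ is a fixed function of $y_m$ and of the multiset of non-zero products $a_{mn}x_n$. If a polynomial-time algorithm satisfies $\E J_0(\hat\x)\le U(\I)$ on all instances, then $U(\I)$ is attainable for every $\I$.

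\section{The Poisson relaxation and the threshold property}\label{sec:poisson}

\subsection{Definition}

\begin{definition}[Poisson and Bernoulli relaxations]
For $\bu\in\Cc^N$ and $\p\in\R_{\ge0}^N$, the Poisson relaxation $\JP(\bu,\p)$ is given by~\eqref{eq:JP}. For $\p\in[0,1]^N$, the Bernoulli relaxation $\JB(\bu,\p)$ is given by the same formula, with independent Bernoulli variables $\xi_n$ of mean $p_n$ in place of the $\zeta_n$.
\end{definition}

By the growth condition in Assumption~\ref{assump}, the series defining $\JP$ converges locally uniformly, so that $\JP$ is finite and continuous. Suppose that $\I'$ hides $\I$, and lift both $\bu$ and $\p$. Row $i$ of $\I'$ then sees a random variable with the same law as row $\mu(i)$ of $\I$. Therefore
\begin{equation}\label{eq:liftP}
\inf\JP'\le R\inf\JP .
\end{equation}

\paragraph{Relation to exact relaxations}
The functional $\JB$ is a known probabilistic reformulation of subset selection, see, e.g.,~\cite{yin}. It connects $\JP$ with the relaxations of~\cite{brex}. Recall that the latter have the form $J_\Psi(\x)=F_\y(\A\x)+\sum_n\beta_n(x_n)$, where $\beta_n$ is continuous, vanishes at $0$, and equals $\lambda_0$ at the non-zero points outside an interval $(\alpha_n^-,\alpha_n^+)$. They are exact under the \emph{concavity condition}, which requires $J_\Psi$ to be strictly concave in each $x_n$ on $(\alpha_n^-,0)$ and on $(0,\alpha_n^+)$.

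\begin{proposition}[Exactness and rounding]\label{prop:round}\leavevmode
\begin{enumerate}[label=\roman*),itemsep=0pt]
\item $\inf\JB=\inf J_0$. From any $(\bu,\p)$, a point $\hat\x$ with $J_0(\hat\x)\le\JB(\bu,\p)$ is obtained with $2N$ evaluations of $\JB$.
\item If $f$ is continuously differentiable and $(\bu,\p)$ is a local minimizer of $\JB$, then every possible value of $\bu\odot\boldsymbol\xi$ is a local minimizer of $J_0$.
\item If $J_\Psi$ satisfies the concavity condition, every $\x\in\Cc^N$ can be written $\x=\bu\odot\p$ with $\JB(\bu,\p)\le J_\Psi(\x)$.
\item Let $\tilde p_n=1-e^{-p_n}$ and $\tilde u_n=u_np_n/\tilde p_n$, with $\tilde u_n=u_n$ if $p_n=0$. Then $\JB(\tilde\bu,\tilde\p)\le\JP(\bu,\p)$.
\end{enumerate}
\end{proposition}

\begin{proof}
i) The function $\JB$ is affine in each $p_n$. Moving each $p_n$ in turn to the better of $0$ and $1$ gives $\bar\p\in\{0,1\}^N$ with $J_0(\bu\odot\bar\p)\le\JB(\bu,\bar\p)\le\JB(\bu,\p)$. Conversely, $J_0(\x)=\JB(\x,\p)$ when $\p$ is the indicator of the support of $\x$.

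ii) Let $\mathcal F$ be the smallest face of $[0,1]^N$ containing $\p$. On $\mathcal F$, the function $\JB(\bu,\cdot)$ is harmonic and has a local minimum in the relative interior, so it is constant. Hence $(\bu,\p')$ is a local minimizer for all $\p'\in\mathcal F$ near $\p$. If $p_n>0$, then $u_n\ne0$, since otherwise decreasing $p_n$ would decrease $\JB$. Thus $\partial_{u_n}\JB(\bu,\p')=0$ for these $\p'$. This derivative is a polynomial in $\p'$, so it vanishes on $\mathcal F$. At a vertex $\boldsymbol\xi$ of $\mathcal F$, it follows that the gradient of $F_\y(\A\cdot)$ at $\bu\odot\boldsymbol\xi$ vanishes on the support of this point. This property characterizes the local minimizers of $J_0$ \cite[Corollary~1]{brex}.

iii) If $x_n$ lies strictly between $0$ and $\alpha_n^\pm$, take $u_n=\alpha_n^\pm$ and $p_n=x_n/u_n$. Otherwise take $u_n=x_n$ and $p_n=\mathbf 1_{x_n\neq0}$. Then $J_\Psi=J_0$ at every value of $\bu\odot\boldsymbol\xi$. Concavity in each coordinate gives $\JB(\bu,\p)=\E J_\Psi(\bu\odot\boldsymbol\xi)\le J_\Psi(\x)$.

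iv) Condition on the set $\{n:\zeta_n>0\}$, apply Jensen's inequality, and use $\tilde p_n\le p_n$.
\end{proof}

By \emph{rounding} a pair $(\bu,\p)$ we mean applying iv) and then i). It yields $\hat\x$ with $J_0(\hat\x)\le\JP(\bu,\p)$.

\subsection{Mixing the rows}

An algorithm sees the observation $y_i'$, but not the row $\mu(i)$ that it comes from. The next definition accounts for this uncertainty. Let $\Delta_y$ be the set of probability vectors on $[M]$ supported on $\{m:y_m=y\}$. Let $\Delta$ be the union of these disjoint simplices, and write $y_\pi=y$ for $\pi\in\Delta_y$.

\begin{definition}[Mixing]
A \emph{mixing} of $\I$ is a positive Borel measure $\rho$ on $\Delta$ such that $\int\pi_m\,\rho(d\pi)=1$ for all $m\in[M]$. For $\bu\in\Cc^N$ and $\p\in\R^N_{\ge0}$, we set
\begin{equation}\label{eq:Jrho}
J_\rho(\bu,\p):=\int_\Delta\Phi(\pi;\bu,\p)\,\rho(d\pi)+\lambda_0\sum_np_n,\qquad
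\Phi(\pi;\bu,\p):=\E f\Big(\sum_{m,n}a_{mn}u_n\zeta_{mn};\,y_\pi\Big),
\end{equation}
where the $\zeta_{mn}\sim\mathrm{Poi}(\pi_mp_n)$ are independent. The \emph{threshold} $\Theta(\I)$ is given by~\eqref{eq:Theta}, the supremum being over all mixings.
\end{definition}

Every mixing has total mass $M$, and $\Phi$ is jointly continuous. The trivial mixing $\rho=\sum_m\delta_{\e_m}$ gives $J_\rho=\JP$, while $J_\rho(\bu,\mathbf 0)=J_0(\mathbf 0)$ for all $\rho$. Hence
\begin{equation}\label{eq:chain}
\inf J_0\ \le\ \inf\JP\ \le\ \Theta(\I)\ \le\ J_0(\mathbf 0).
\end{equation}

\subsection{Threshold property}

\begin{theorem}[Approximation threshold of an instance]\label{th:main}
Under Assumption~\ref{assump}, let $\I$ be any instance of~\eqref{eq:pb} and let $\varepsilon>0$.
\begin{enumerate}[label=\roman*),itemsep=0pt]
\item The value $\Theta(\I)+\varepsilon$ is attainable for $\I$. If $f$ is computable, it is attainable by a deterministic algorithm.
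\item There is a polynomial-time map from Boolean formulas to instances $\I'$, with $R=M'/M$ an integer, such that $\I'$ hides $\I$ if the formula is satisfiable, and $\inf J_0'\ge R(\Theta(\I)-\varepsilon)$ if it is not.
\item If some $v<\Theta(\I)$ is attainable for $\I$, then $\mathrm{NP}=\mathrm{RP}$. If it is attainable by a deterministic algorithm, then $\mathrm P=\mathrm{NP}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The two bounds meet for the following reason. A linear program finds a fractional version of the hidden structure, in which each row of $\I'$ is a mixture of rows of $\I$. Sampling columns from this solution at Poisson rates costs at most $J_\rho$ per copy. Conversely, a label cover instance can be encoded so that, without a good labeling, the selected columns meet a typical row independently and with small probability. Whatever their amplitudes, the row then sees a compound Poisson variable in the limit.

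\begin{coro}[Limit on guarantees]\label{coro:bench}
Let $U$ be a benchmark, and suppose that a polynomial-time algorithm satisfies $\E J_0(\hat\x)\le U(\I)$ on every instance. Unless $\mathrm{NP}=\mathrm{RP}$, we have $U(\I)\ge\Theta(\I)\ge\inf\JP$ for every $\I$.
\end{coro}
\begin{proof}
The value $U(\I)$ is attainable for $\I$. Apply Theorem~\ref{th:main} and~\eqref{eq:chain}.
\end{proof}

\section{On the role of the data term}\label{sec:role}

The algorithm of Theorem~\ref{th:main} depends on the hidden instance. We now show that for some data terms it can be replaced by a convex program that does not.

\begin{definition}
The data term is \emph{infinitely divisible} if, for each $y\in\mathcal Y$, the function $f(\cdot;y)$ is of class $C^2$ on $\Cc$ and there is a positive measure $\nu_y$ on $\R$ with $f''(z;y)=\int e^{sz}\nu_y(ds)$ for all $z\in\Cc$.
\end{definition}

Integrating twice and using Tonelli's theorem, we then have, for every integrable random variable $Z$ with values in $\Cc$,
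\begin{equation}\label{eq:kolm}
\E f(Z;y)=f(0;y)+f'(0;y)\,\E Z+\int\frac{\E e^{sZ}-1-s\,\E Z}{s^2}\,\nu_y(ds),
\end{equation}
where the integrand is $\frac12\E Z^2$ at $s=0$. For constant $Z$, this is Kolmogorov's formula for the cumulant generating function of an infinitely divisible law, which explains the name. LS, PR and KL are infinitely divisible (Table~\ref{tab}). LR is not: a Laplace transform is convex, whereas the second derivative of the logistic loss is bounded on $\R$ and non-constant.

\subsection{Case $f$ infinitely divisible: Link with convex optimization}

\begin{lemma}\label{lem:rates}
Fix $y\in\mathcal Y$. For $t_1,\dots,t_r\in\Cc$ and $\q\in\R_{\geq0}^r$, let $\phi(\q)=\E f(\sum_it_i\zeta_i;y)$ with independent $\zeta_i\sim\mathrm{Poi}(q_i)$. If $f$ is infinitely divisible, then $\phi$ is convex. Conversely, if $\Cc=\R$, $f(\cdot;y)$ is of class $C^2$, and $\phi$ is convex for all $r$ and all rational $t_i$, then $f''(\cdot;y)$ is the Laplace transform of a positive measure.
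\end{lemma}
\begin{proof}
For $Z=\sum_it_i\zeta_i$, the mean $\E Z$ is linear in $\q$, while
\[
\E e^{sZ}=\exp\Big(\sum_iq_i(e^{st_i}-1)\Big)\qquad\text{and}\qquad \E Z^2=(\E Z)^2+\sum_iq_it_i^2
\]
are convex in $\q$. The first claim follows from~\eqref{eq:kolm}.

For the converse, drop $y$ from the notation. We have $\partial_{q_i}\phi=\E[f(Z+t_i)-f(Z)]$. The Hessian of $\phi$ at $\mathbf 0$ therefore has entries $D(t_i,t_j)$, where $D(s,t)=f(s+t)-f(s)-f(t)+f(0)$. By convexity and continuity, $D$ is a positive semidefinite kernel on $\R$. Taking difference quotients in both arguments, so is $\partial_s\partial_tD(s,t)=f''(s+t)$. The Bernstein--Widder theorem~\cite{widder} states that a continuous function $k$ on $\R$ for which $k(s+t)$ is a positive semidefinite kernel is the two-sided Laplace transform of a positive measure.
\end{proof}

\begin{theorem}[A convex program reaches all thresholds]\label{th:convex}
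Under Assumption~\ref{assump}, let $f$ be infinitely divisible.
\begin{enumerate}[label=\roman*),itemsep=0pt]
\item For every instance, $(\x,\p)\mapsto\JP(\x/\p,\p)$ is convex on $\Cc^N\times\R^N_{>0}$, and its infimum is $\inf\JP$.
\item For every instance $\I$, we have $\Theta(\I)=\inf\JP$.
\item Let $\I'$ be any instance, and let $\hat\x$ be obtained by rounding a pair that minimizes $\JP'$ up to $\varepsilon$. Then $J_0'(\hat\x)\le (M'/M)\,\Theta(\I)+\varepsilon$ for every instance $\I$ hidden in $\I'$.
\end{enumerate}
\end{theorem}
\begin{proof}
i) Let $Z_m=\sum_na_{mn}x_n\zeta_n/p_n$. Then $\E Z_m=[\A\x]_m$ and
\begin{equation}\label{eq:persp}
\E e^{sZ_m}=\exp\Big(\sum_np_n\big(e^{sa_{mn}x_n/p_n}-1\big)\Big),\qquad
\E Z_m^2=[\A\x]_m^2+\sum_n\frac{a_{mn}^2x_n^2}{p_n}.
\end{equation}
Each summand is the perspective of a convex function, so both expressions are jointly convex. We conclude with~\eqref{eq:kolm}. The infimum over $\p>0$ equals $\inf\JP$ by continuity.

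ii) By Lemma~\ref{lem:rates}, $\Phi(\cdot;\bu,\p)$ is convex on each $\Delta_y$, so that $\Phi(\pi;\bu,\p)\le\sum_m\pi_m\Phi(\e_m;\bu,\p)$. Integration gives $J_\rho\le\JP$ for every mixing. The reverse inequality between $\Theta(\I)$ and $\inf\JP$ is in~\eqref{eq:chain}.

iii) Combine Proposition~\ref{prop:round}, \eqref{eq:liftP} and ii).
\end{proof}

Together with Corollary~\ref{coro:bench}, this gives an answer to the question of which relaxation to choose. For an infinitely divisible data term, and unless $\mathrm{NP}=\mathrm{RP}$, \emph{every benchmark met by some polynomial-time algorithm is met, up to the accuracy of the solver, by minimizing $\JP$ and rounding.}

\begin{remark}
Formulas~\eqref{eq:kolm} and~\eqref{eq:persp} reduce the evaluation of $\JP$ to one scalar integral per row. The same holds for $\JB$, with $\E e^{sZ_m}=\prod_n(1-p_n+p_ne^{sa_{mn}u_n})$. We do not analyze the bit complexity of this convex program. Theorem~\ref{th:main} does not rely on it.
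\end{remark}

The next corollary tells exactly when the trivial local minimizer $\mathbf 0$ of $J_0$ cannot be improved upon.

\begin{coro}[The origin as a computational trap]\label{coro:origin}
Let $f$ be infinitely divisible. Then $\Theta(\I)=J_0(\mathbf 0)$ if and only if $J_0(t\e_n)\ge J_0(\mathbf 0)$ for all $n\in[N]$ and $t\in\Cc$.
\end{coro}
\begin{proof}
For fixed $\bu$, the function $\JP(\bu,\cdot)$ is convex by Lemma~\ref{lem:rates}. At $\p=\mathbf 0$, its value is $J_0(\mathbf 0)$ and its partial derivatives are $F_\y(u_n\ba_n)-F_\y(\mathbf 0)+\lambda_0$. Hence $\inf\JP=J_0(\mathbf 0)$ if and only if these numbers are non-negative for all $\bu$, which is the stated condition.
\end{proof}

\subsection{Case $f$ not infinitely divisible: A converse}

\begin{theorem}[Necessity of infinite divisibility]\label{th:converse}
Let $\Cc=\R$ and let $f(z;y)=g(z)-yz$ satisfy Assumption~\ref{assump}. Suppose that $g$ is of class $C^2$, that $g''(0)>0$, and that $\mathcal Y$ contains rational numbers $y_-<g'(0)<y_+$. If $f$ is not infinitely divisible, then $\Theta(\I)>\inf\JP$ for some instance $\I$. Moreover, there is $\varepsilon>0$ such that, unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm returns on every instance a point with $J_0(\hat\x)\le\inf\JP+\varepsilon M$.
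\end{theorem}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

The theorem applies to LR, for which $g'(0)=1/2$. Theorem~\ref{th:main} still gives the exact threshold in this case, but the supremum over mixings cannot be dropped.

\section{Illustrations}\label{sec:examples}

\begin{example}[Least squares]
With $\x=\bu\odot\p$ and $\p>0$, we have
\[
\JP=\frac12\|\A\x-\y\|^2+\sum_n\Big(\frac{\|\ba_n\|^2x_n^2}{2p_n}+\lambda_0p_n\Big),\qquad \JB=\JP-\frac12\sum_n\|\ba_n\|^2x_n^2 .
\]
At fixed $\x$, minimizing $\JB$ over $\p\le1$ gives the CEL0 functional of~\cite{cel0}. Minimizing $\JP$ over $\p$ gives
\[
\Theta(\I)=\min_{\x}\ \frac12\|\A\x-\y\|^2+\sqrt{2\lambda_0}\sum_n\|\ba_n\|\,|x_n| .
\]
This weighted Lasso is the first step of the iteratively reweighted $\ell_1$ algorithm applied to CEL0 from the origin. That step, followed by any descent on CEL0 and by the procedure of Proposition~\ref{prop:round}~i), therefore reaches the threshold of every hidden instance.

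The condition of Corollary~\ref{coro:origin} reads $|\langle\ba_n,\y\rangle|\le\sqrt{2\lambda_0}\|\ba_n\|$ for all $n$, which says that $\mathbf 0$ is a critical point of CEL0. For instance, take $\ba_1=(1,\tau)$, $\ba_2=(-1,\tau)$, $\y=(0,1/\tau)$ and $\lambda_0=1/2$. Then $\inf J_0\le1$, whereas $\Theta(\I)=J_0(\mathbf 0)=1/(2\tau^2)$.
\end{example}

\begin{example}[Poisson regression]
Here $f''$ is unbounded, so the concavity condition fails as soon as some row of $\A$ has two non-zero entries. The relaxation $\JB$ remains exact, and the threshold is the infimum of the convex function
\[
\sum_m\exp\Big(\sum_np_n\big(e^{a_{mn}x_n/p_n}-1\big)\Big)-\langle\y,\A\x\rangle+\lambda_0\sum_np_n .
\]
\end{example}

\begin{example}[Kullback-Leibler]
The threshold is the infimum of the convex function
\[
F_\y(\mathbf 0)+\sum_m[\A\x]_m+\sum_my_m\int_0^\infty\Big[\exp\Big(\sum_np_n\big(e^{-ta_{mn}x_n/p_n}-1\big)\Big)-1\Big]\frac{e^{-bt}}{t}\,dt+\lambda_0\sum_np_n .
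\]
Take $M=N=1$, $a_{11}=y_1=1$ and $b<1$, and subtract $1$ from $f$ so that $\min f=0$. Then $\inf J_0\le\lambda_0$, whereas
\[
\Theta(\I)=\lambda_0\log\log(1/b)+O(1)\qquad\text{as }b\to0 .
\]
Indeed, $f(0)\sim\log(1/b)$ and $\JP\ge e^{-p}f(0)+\lambda_0p\ge\lambda_0\log(f(0)/\lambda_0)$. For the upper bound, take $p=\log f(0)$ and $u=1/p$. Since $f(z)\le z+1/z$ for $z>0$ and $\E[\zeta^{-1}\mathbf 1_{\zeta>0}]\le2/p$, we get $\JP\le4+\lambda_0\log f(0)$.
\end{example}

\section{Conclusions and outlook}

Under Assumption~\ref{assump}, and unless $\mathrm{NP}=\mathrm{RP}$, we determined for each instance of~\eqref{eq:pb} the best normalized value that can be guaranteed in polynomial time on the instances that hide it. For infinitely divisible data terms, this value is given by a convex relaxation, and an exact continuous relaxation turns its solutions into sparse vectors at no cost. For the canonical models of Theorem~\ref{th:converse}, no other data term has threshold $\inf\JP$ on all instances.

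Several questions remain. For logistic regression, our optimal algorithm depends on the hidden instance, and a practical method that does not would be valuable. We have not treated a ridge term that keeps its form under hiding. Finally, the added columns in our reduction are artificial, and the thresholds may be lower when the whole matrix is a convolution operator.

\appendix

\section{Threshold results}\label{app:main}

Adding a constant to $f(\cdot;y)$ shifts $\Theta(\I)$ and $J_0'/R$ by the same amount, for all the instances $\I'$ considered below. We thus assume that $f\ge0$, and we write $\Theta=\Theta(\I)$.

\subsection{Proof of Theorem~\ref{th:main} i)}

\paragraph{A finite list of parameters}
The set of mixings is compact for weak convergence. For each mixing $\rho$, there is a rational pair $(\bu,\p)$ with $J_\rho(\bu,\p)<\Theta+\varepsilon$. This inequality persists in a neighborhood of $\rho$, because $\Phi(\cdot;\bu,\p)$ is continuous. Hence some finite list of rational pairs contains such a pair for every mixing. For each pair in the list, fix a polynomial with rational coefficients that approximates $\Phi(\cdot;\bu,\p)$ within $\varepsilon/M$ on $\Delta$. These objects depend only on $\I$ and $\varepsilon$, and they are built into the algorithm.

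\paragraph{A linear program}
Let $\I'$ hide $\I$. The numbers $R=M'/M$ and $K=R\lambda_0/\lambda_0'$ are read from the input. We look for $\pi^i\in\Delta_{y_i'}$ ($i\in[M']$) and $z_{jn}\ge0$ ($j\in[N']$, $n\in[N]$) such that
\begin{equation}\label{eq:LP}
\sum_i\pi^i_m=R,\qquad \sum_jz_{jn}=K,\qquad \sum_{j:\,a'_{ij}=t}z_{jn}=\sum_{m:\,a_{mn}=t}\pi^i_m,
\end{equation}
for all $m,n,i$ and all non-zero entries $t$ of $\A$ or $\A'$. By Definition~\ref{def:hide}, $\pi^i=\e_{\mu(i)}$ and $z_{jn}=\mathbf 1_{j\in S_n}$ is a solution. A rational solution is therefore found in polynomial time. The measure $\rho=\frac1R\sum_i\delta_{\pi^i}$ is a mixing. Comparing the polynomial approximations, we select from the list a pair with $J_\rho(\bu,\p)\le\Theta+3\varepsilon$.

\paragraph{Sampling}
Let $\zeta_{jn}\sim\mathrm{Poi}(z_{jn}p_n)$ be independent, and set $\hat x_j=\sum_nu_n\zeta_{jn}\in\Cc$. Then
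\begin{equation}\label{eq:rowsum}
[\A'\hat\x]_i=\sum_n\sum_{t\ne0}t\,u_n\sum_{j:\,a'_{ij}=t}\zeta_{jn}.
\end{equation}
The inner sums are independent Poisson variables. By~\eqref{eq:LP}, their means are $p_n\sum_{m:a_{mn}=t}\pi^i_m$. Hence $\E f([\A'\hat\x]_i;y_i')=\Phi(\pi^i;\bu,\p)$. Since $\|\hat\x\|_0\le\sum_{j,n}\zeta_{jn}$, we obtain
\begin{equation}\label{eq:cost}
\E J_0'(\hat\x)\le\E\Big[F_{\y'}(\A'\hat\x)+\lambda_0'\sum_{j,n}\zeta_{jn}\Big]=R\,J_\rho(\bu,\p)\le R(\Theta+3\varepsilon).
\end{equation}
The algorithm uses, in place of each $\zeta_{jn}$, the variable with the same mean supported on two consecutive integers. The bracket in~\eqref{eq:cost} is convex in $\zeta_{jn}$. By Jensen's inequality for its piecewise linear interpolation on $\N$, each replacement does not increase its expectation.

\paragraph{Derandomization}
Let $f$ be computable, and replace it in the bracket by its approximation within $\varepsilon/M$. In~\eqref{eq:rowsum}, at most $MN$ inner sums are not identically zero. They are independent integers of polynomial magnitude, and their laws are computed exactly by convolution, also when some of the $\zeta_{jn}$ are fixed. The conditional expectations of the bracket are thus computable in polynomial time. Fixing the $\zeta_{jn}$ one at a time without increasing the conditional expectation gives $J_0'(\hat\x)\le R(\Theta+5\varepsilon)$. As $\varepsilon$ is arbitrary, the proof is complete. \qed

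\subsection{A limit lemma}

Call a mixing \emph{rational} if it is supported on finitely many rational points and has rational weights.

\begin{lemma}\label{lem:limit}
Let $\rho$ be a mixing. There are rational mixings $\rho_h$, $h\geq2$, that converge weakly to $\rho$. Given $\pi\in\Delta$ and $\mathbf d\in\N^N$, perform for each $n$ a series of $d_n$ trials, all trials being independent. Each trial has outcome $m$ with probability $\pi_m/h$, and no outcome with probability $1-1/h$. Let $C_{mn}$ count the outcomes $m$ in series $n$, and set
\[
V_h:=\inf_{\bu\in\Cc^N,\ \mathbf d\in\N^N}\ \int\E f\Big(\sum_{m,n}a_{mn}u_nC_{mn};\,y_\pi\Big)\rho_h(d\pi)+\lambda_0\sum_n\frac{d_n}h .
\]
Then $\liminf_{h\to\infty}V_h\ge\inf J_\rho$.
\end{lemma}

\begin{proof}
\emph{Rational mixings.} For $\pi\in\Delta$, let $s_m=\pi_1+\dots+\pi_m$, let $T$ be uniform on $[0,1)$, and put
\[
\tilde\pi_m=\big(\lfloor hs_m+T\rfloor-\lfloor hs_{m-1}+T\rfloor\big)/h .
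\]
The random vector $\tilde\pi$ lies in the same simplex as $\pi$, has mean $\pi$, and is within $1/h$ of $\pi$ in each coordinate. This transports $\rho$ to a mixing supported on $\Delta\cap\frac1h\mathbb Z^M$. The mixings with this support form a rational polytope, so we can perturb the weights by at most $1/h$ in total to make them rational. This defines $\rho_h$.

\emph{Extraction.} Taking $\mathbf d=\mathbf 0$ shows that $V_h\le J_0(\mathbf 0)$. Let $(\bu^h,\mathbf d^h)$ be optimal up to $1/h$. Along a subsequence realizing the lower limit, we may assume that $\mathbf d^h/h\to\p\in\R_{\geq0}^N$ and $\bu^h\to\bu\in[-\infty,\infty]^N$. Write the integral as
\[
\sum_{y}\sum_{c\in\N^{M\times N}}W_h(y,c)\,f\Big(\sum_{m,n}a_{mn}u^h_nc_{mn};\,y\Big),\qquad W_h(y,c)=\int_{\Delta_y}\mathbb P(C=c)\,\rho_h(d\pi).
\]
The probability $\mathbb P(C=c)$ is the monomial $\prod_{m,n}\pi_m^{c_{mn}}$ times a coefficient that does not depend on $\pi$ and converges to $e^{-\sum_np_n}\prod_{m,n}p_n^{c_{mn}}/c_{mn}!$. Hence $W_h(y,c)$ converges to the corresponding Poisson weight
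\[
W(y,c)=\int_{\Delta_y}\mathbb P\big((\zeta_{mn})=c\big)\,\rho(d\pi)
\]
of~\eqref{eq:Jrho}. Note that $W(y,c)>0$ and $c_{mn}>0$ imply $y_m=y$ and $p_n>0$.

\emph{Infinite amplitudes.} Call $(m,n)$ \emph{infinite} if $p_n>0$, $|u_n|=\infty$ and $a_{mn}\ne0$. For such a pair, the matrix $c$ with a single $1$ in position $(m,n)$ has $W(y_m,c)=p_ne^{-\sum_lp_l}>0$. Thus $f(a_{mn}u_n^h;y_m)$ stays bounded while its argument tends to infinity. By convexity, $f(\cdot;y_m)$ is non-increasing in that direction, and it tends there to its infimum. Consequently, for each $y$, either $f(\cdot;y)$ is constant or all the infinite pairs with $y_m=y$ give $a_{mn}u_n$ the same sign.

For $W(y,c)>0$, define $f^*(y,c)=\inf f(\cdot;y)$ if $c_{mn}>0$ for some infinite pair. Otherwise define $f^*(y,c)=f(\sum_{m,n}a_{mn}u_nc_{mn};y)$, with $0\cdot\infty=0$. Fatou's lemma gives
\begin{equation}\label{eq:fatou}
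\liminf_hV_h\ge\sum_{W(y,c)>0}W(y,c)f^*(y,c)+\lambda_0\sum_np_n .
\end{equation}
Let $\bu^{(t)}$ be obtained from $\bu$ by replacing $\pm\infty$ by $\pm t$. As $t\uparrow\infty$, each term of the convergent series $J_\rho(\bu^{(t)},\p)$ is non-increasing and tends to the corresponding term of~\eqref{eq:fatou}. The right-hand side of~\eqref{eq:fatou} thus equals $\lim_tJ_\rho(\bu^{(t)},\p)\ge\inf J_\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main} ii) and iii)}

A \emph{$k$-ary label cover} instance consists of a regular $k$-uniform hypergraph $(V,E)$ and of maps $\varphi_{e,v}:[L]\to[Q]$ for $v\in e\in E$. A labeling $\ell:V\to[L]$ satisfies the edge $e$ \emph{strongly} if the values $\varphi_{e,v}(\ell(v))$, $v\in e$, are all equal. It satisfies $e$ \emph{weakly} if at least two of them are equal. We use the following result, which goes back to~\cite{feige}.

\begin{proposition}[{\cite[Proposition~3.2]{bff}}]\label{prop:lc}
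For all $k\ge2$ and $\delta>0$, there is a constant $Q$ such that it is NP-hard to distinguish the instances in which some labeling strongly satisfies all the edges from those in which no labeling weakly satisfies more than a fraction $\delta$ of the edges.
\end{proposition}

\paragraph{Parameters}
If $\varepsilon\ge\Theta$, the constant map with value $\I$ proves ii). Let $0<\varepsilon<\Theta$. Choose a mixing $\rho$ with $\inf J_\rho>\Theta-\varepsilon/2$. By Lemma~\ref{lem:limit}, choose $h\geq2$ with $V_h\ge\Theta-\varepsilon/2$. Set
\[
k=Nh,\qquad\eta=\frac{\varepsilon}{2\Theta},\qquad D=1+\frac{2k\Theta}{\lambda_0\eta},\qquad\delta=\frac{\eta}{4D^2},
\]
and take a label cover instance from Proposition~\ref{prop:lc}. Let $K=\sharp V$.

\paragraph{Construction}
The columns of $\I'$ are the triples $(n,v,l)\in[N]\times V\times[L]$. A row is described by the following random experiment.
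\begin{itemize}[itemsep=0pt]
\item Draw a uniform edge $e$ and a uniform arrangement $(v_{n,s})_{n\in[N],s\in[h]}$ of its $k$ vertices. By regularity, each $v_{n,s}$ is uniform on $V$.
\item Independently, draw $\pi$ from $\rho_h/M$. The observation of the row is $y_\pi$.
\item For each $r\in[Q]$, draw $m_r$ from $\pi$ and draw $\omega_{r,1},\dots,\omega_{r,N}$ uniformly in $[h]$, all independently.
\end{itemize}
The entry of this row in column $(n,v,l)$ is
\[
\begin{cases}a_{m_rn}&\text{if }v\in e\text{ and }v=v_{n,\omega_{r,n}},\text{ where }r=\varphi_{e,v}(l),\\0&\text{otherwise.}\end{cases}
\]
The probabilities of the outcomes have a common denominator $M'=RM$ that is a constant times $\sharp E$. We include each outcome as a row, with multiplicity $M'$ times its probability, and we set $\lambda_0'=R\lambda_0/K$. This takes polynomial time.

\paragraph{Satisfiable case}
Let $\ell$ strongly satisfy all the edges, and let $S_n=\{(n,v,\ell(v)):v\in V\}$. In a given row, all the values $\varphi_{e,v}(\ell(v))$, $v\in e$, are equal to some $r$. The only column of $S_n$ that can be non-zero is the one with $v=v_{n,\omega_{r,n}}$, and its entry is $a_{m_rn}$. We map the row to $m_r$, and we note that $y_{m_r}=y_\pi$. Since $r$ depends on $e$ only, the probability that $m_r=m$ is $\int\pi_m\,\rho_h(d\pi)/M=1/M$. The map is thus $R$-to-one, and $\I'$ hides $\I$.

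\paragraph{Decoding a point of low value}
Let $\x'\in\Cc^{N'}$ satisfy $J_0'(\x')\le R(\Theta-\varepsilon)$. Define the lists
\[
\mathcal L(v)=\{l:x'_{n,v,l}\ne0\text{ for some }n\}.
\]
Label each vertex independently and uniformly from its list, and arbitrarily if the list is empty. We claim that
\begin{equation}\label{eq:claim}
\text{the expected fraction of weakly satisfied edges is at least }2\delta .
\end{equation}
This cannot happen in the unsatisfiable case, so the claim proves ii).

Let $\bar e$ denote the edge together with its arrangement. Let $d_n(\bar e)$ be the number of pairs $(s,l)$ with $x'_{n,v_{n,s},l}\ne0$. Since each $v_{n,s}$ is uniform, $\E\sum_nd_n(\bar e)/h=\|\x'\|_0/K$. Denoting by $Z$ the entry of $\A'\x'$ in the random row, we get
\begin{equation}\label{eq:split}
\frac{J_0'(\x')}{R}=\E_{\bar e}\Big[\int\E\big[f(Z;y_\pi)\mid\bar e,\pi\big]\rho_h(d\pi)+\lambda_0\sum_n\frac{d_n(\bar e)}h\Big].
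\end{equation}
Call $e$ \emph{clean} if the sets $\varphi_{e,v}(\mathcal L(v))$, $v\in e$, are pairwise disjoint. We show that the bracket in~\eqref{eq:split} is at least $V_h$ for a clean edge.

Let $T_n$ be the set of values $r=\varphi_{e,v_{n,s}}(l)$ with $x'_{n,v_{n,s},l}\neq0$. Then $\sharp T_n\le d_n(\bar e)$. As $e$ is clean, the sets $T_n$ are disjoint, and each $r\in T_n$ comes from a single position $s=s(r)$. Grouping the labels that have the same image, we find
\[
Z=\sum_n\sum_{r\in T_n}w_r\chi_r,\qquad \chi_r=a_{m_rn}\mathbf 1_{\omega_{r,n}=s(r)}\quad(r\in T_n),
\]
where the coefficients $w_r\in\Cc$ depend only on $\x'$ and $\bar e$. Given $\bar e$ and $\pi$, the $\chi_r$ are independent, and they are identically distributed within each $T_n$. Therefore $\E[f(Z;y_\pi)\mid\bar e,\pi]$ is a convex function of $(w_r)$ that is invariant under permutations within each $T_n$. It does not increase when the $w_r$, $r\in T_n$, are replaced by their average $u_n$, which does not depend on $\pi$. After this replacement, $Z$ has the law of $\sum_{m,n}a_{mn}u_nC_{mn}$ in Lemma~\ref{lem:limit}, with $\sharp T_n$ trials in series $n$. The bracket is thus at least $V_h$.

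For the other edges, the bracket is non-negative. Hence $\Theta-\varepsilon\ge\mathbb P(e\text{ is clean})\,(\Theta-\varepsilon/2)$, and a fraction at least $\eta$ of the edges are not clean. Moreover,
\[
\E\sum_{v\in e}\sharp\mathcal L(v)\le \frac{k\|\x'\|_0}{K}\le \frac{k\Theta}{\lambda_0}.
\]
By Markov's inequality, this sum exceeds $D$ for a fraction at most $\eta/2$ of the edges. So a fraction at least $\eta/2$ of the edges are not clean and have lists of size at most $D$. Each of them is weakly satisfied with probability at least $D^{-2}$. This proves~\eqref{eq:claim}, and hence ii).

\paragraph{Consequence for algorithms}
Let $v<\Theta$ be attainable, so that $v\geq0$, and take $\varepsilon=(\Theta-v)/2$. Run the algorithm on $\I'$ within its time bound, and accept if the lists of its output satisfy~\eqref{eq:claim}. This test takes polynomial time, since $k$ is constant. It never accepts in the unsatisfiable case. In the satisfiable case, Markov's inequality shows that the output has value at most $R(\Theta-\varepsilon)$ with probability at least $1-v/(\Theta-\varepsilon)>0$, and the test then accepts. Hence $\mathrm{NP}=\mathrm{RP}$. If the algorithm is deterministic, the test always accepts in this case, and $\mathrm P=\mathrm{NP}$. \qed

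\section{Proof of Theorem~\ref{th:converse}}\label{app:converse}

We build an instance with two rows whose mixture costs more than their average. Further rows pin the parameters $(\bu,\p)$. Positive rational weights on the rows are allowed, since they can be removed by repeating rows and rescaling $\lambda_0$. Additive constants do not affect the comparison, so we normalize $f(\cdot;y_+)\ge0$.

\paragraph{Two rows that gain from mixing}
By Lemma~\ref{lem:rates}, there are rational $t_1,\dots,t_r$ for which the function $\phi$ associated with $y_+$ is not convex. By continuity, there are $\q^0,\q^1\in\R^r_{>0}$ and $\kappa>0$ such that
\begin{equation}\label{eq:nonconvex}
2\phi\Big(\frac{\q^0+\q^1}2\Big)=\sigma+2\kappa,\qquad\text{where }\sigma:=\phi(\q^0)+\phi(\q^1).
\end{equation}
The variables of the instance are indexed by $n=(k,i)\in\{0,1\}\times[r]$. We write $q_n=q^k_i$ and $\q=(q_n)_n$, and we take $\lambda_0=1/2$. For $k=0,1$, we include a row $f(\sum_it_ix_{k,i};y_+)$ with a rational weight $\eta>0$ to be chosen.

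\paragraph{Pinning rows}
Let $\theta>0$ be small and rational. Choose rational numbers $w>0$ and $\bar y_n\in(y_-,y_+)$ such that, as $\theta\to0$,
\[
w\,\theta^2g''(0)\to1,\qquad\frac{\bar y_n-g'(0)}{\theta g''(0)}\to1+q_n .
\]
For each $n$, include two rows with a single entry $\theta$ in column $n$ and with observations $y_-$ and $y_+$. Give them total weight $w$, split so that their mean observation is $\bar y_n$. Up to a constant, they contribute $h_{\theta,n}(x_n)$, where
\[
h_{\theta,n}(z):=w\big(g(\theta z)-g(0)-\bar y_n\theta z\big)+\frac{q_n^2}2\ \xrightarrow[\theta\to0]{}\ h_n(z):=\frac{z^2}2-(1+q_n)z+\frac{q_n^2}2
\]
locally uniformly. There is a constant $C$ such that, for all small $\theta$ and all $z$,
\begin{equation}\label{eq:bounds}
|z|-C\le h_{\theta,n}(z)\le Ce^{C|z|}.
\end{equation}
The lower bound holds because these convex functions converge to a strongly convex one. The upper bound holds because $g(z)-g(0)-g'(0)z\le C'z^2e^{C'|z|}$ for some $C'$.

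Define
\[
G_\theta(\bu,\p)=\sum_n\Big(\E h_{\theta,n}(u_n\zeta_n)+\frac{p_n}2\Big),\qquad\zeta_n\sim\mathrm{Poi}(p_n).
\]
A direct computation gives
\begin{equation}\label{eq:pin}
\E h_n(u_n\zeta_n)+\frac{p_n}2=\frac12(u_np_n-q_n)^2+\frac12p_n(u_n-1)^2,
\end{equation}
which is non-negative and vanishes only at $(u_n,p_n)=(1,q_n)$. By~\eqref{eq:bounds} and dominated convergence, $G_\theta(\mathbf 1,\q)\to0$. We claim that, for every neighborhood $\mathcal U$ of $(\mathbf 1,\q)$,
\begin{equation}\label{eq:pinned}
\liminf_{\theta\to0}\ \inf G_\theta\ge0,\qquad c_{\mathcal U}:=\liminf_{\theta\to0}\ \inf_{\mathcal U^c}G_\theta>0 .
\end{equation}
Indeed, take $\theta\to0$ and points $(\bu,\p)$ along which $G_\theta$ is bounded from above. By~\eqref{eq:bounds}, $\p$ is bounded, and we may assume that it converges. If $p_n\to0$, then $u_n\zeta_n\to0$ in probability, and the $n$th summand has lower limit at least $q_n^2/2>0$. Otherwise $u_n$ is bounded by~\eqref{eq:bounds}, and we may assume that it converges. Fatou's lemma then bounds the lower limit of the summand from below by the value of~\eqref{eq:pin} at the limit point. Thus $\liminf G_\theta\ge0$, with equality only if the points converge to $(\mathbf 1,\q)$. This proves~\eqref{eq:pinned}.

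\paragraph{Comparison}
Let $\rho$ be the mixing that leaves the pinning rows unchanged and pairs each copy $m_0$ of the row $k=0$ with a copy $m_1$ of the row $k=1$, with mass $2$ at $(\e_{m_0}+\e_{m_1})/2$. Up to the common rescaling and additive constant, $J_\rho=G_\theta+\eta\Gamma$, where
\[
\Gamma(\bu,\p)=2\,\E f\Big(\sum_{k,i}t_iu_{k,i}\zeta_{k,i};\,y_+\Big),\qquad\zeta_{k,i}\sim\mathrm{Poi}(p_{k,i}/2)\ \text{independent}.
\]
The function $\Gamma$ is continuous and non-negative, and it depends on neither $\theta$ nor $\eta$. By~\eqref{eq:nonconvex}, $\Gamma(\mathbf 1,\q)=\sigma+2\kappa$. Choose $\mathcal U$ on which $\Gamma\ge\sigma+\kappa$, and then choose $\eta$ with $\eta(\sigma+\kappa)<c_{\mathcal U}$. Treating $\mathcal U$ and its complement separately, \eqref{eq:pinned} gives
\[
\liminf_{\theta\to0}\ \inf J_\rho\ge\eta(\sigma+\kappa),\qquad\text{whereas}\qquad\JP(\mathbf 1,\q)=G_\theta(\mathbf 1,\q)+\eta\sigma\to\eta\sigma .
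\]
For small $\theta$, the resulting instance $\I$ satisfies $\Theta(\I)\ge\inf J_\rho>\inf\JP$.

Finally, let $M$ be the number of rows of $\I$, and choose $\varepsilon>0$ with $v:=\inf\JP+\varepsilon M<\Theta(\I)$. By~\eqref{eq:liftP}, an algorithm as in the statement returns a point of value at most $Rv$ on every instance that hides $\I$. Theorem~\ref{th:main} iii) then gives $\mathrm P=\mathrm{NP}$. \qed

\end{document}
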